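\documentclass[12pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{pro}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thrm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\title[Random Krylov spaces and Verblunsky coefficients]{Random Krylov spaces, operator Verblunsky coefficients and the free unitary Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We study the space generated by the first $n$ powers of a matrix acting on a uniformly distributed $b$-dimensional subspace of $\C^N$. When the matrix is normal and $b$ is large compared with $\log N$, we prove that the angles between this space and the eigenvectors are given by a deterministic nonlinear analogue of the Christoffel--Darboux kernel, with high probability and up to a small relative change of $b$. The bounds are two-sided and need no assumption on the spectrum or on $n$. Distances to this space are also described for non-normal matrices, when $b$ is large compared with $n$. In the free setting, the same kernel yields a Szeg\H{o} formula for the operator Verblunsky coefficients of a unitary without eigenvalues relative to a free projection, and a variational formula determines the distributions of their moduli. For the free unitary Brownian motion, these coefficients extend the free Jacobi process. As the trace of the projection tends to zero, they exhibit a transition located by the Curie--Weiss equation.
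\end{abstract}
\maketitle

\section{Introduction}
There are two classical ways of looking at a unitary operator through a subspace. If the subspace is a line, one orthogonalizes its successive images. This produces the orthogonal polynomials on the unit circle $\mathbb{T}$, their Christoffel--Darboux kernel and their Verblunsky coefficients (\cite{Sim}). If the subspace is large and in generic position, one compresses the operator to it, and the outcome is described by free probability theory (\cite{NS}, Lecture 14). We are interested here in doing both at once, that is, in orthogonalizing the successive images of a large random subspace.

The question is suggested by Demni's paper \cite{Dem} on the free unitary Brownian motion $(u_t)_{t\geq 0}$ of Biane (\cite{Bia}). Two of the problems studied there concern the free Jacobi process $Pu_tPu_t^*P$, where $P$ is a projection free from $u_t$, and the Verblunsky coefficients of the spectral distribution $\nu_t$ of $u_t$. They are the two extreme cases of a single problem. Indeed, orthogonalizing $P,u_tP,u_t^2P,\dots$ produces operator Verblunsky coefficients $\Gamma_0,\Gamma_1,\dots$. The free Jacobi process is $\Gamma_0^*\Gamma_0$, while the scalar coefficients are recovered when the trace of $P$ tends to zero. For Haar unitary matrices, the coefficients are independent and have explicit laws (\cite{KN}, \cite{GR}). We know of no earlier description for a general spectral distribution.

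In finite dimension, the underlying object is the block Krylov space
\begin{equation}\label{Kry}
\mathcal{K}_n:=\mathcal{E}+A\mathcal{E}+\dots+A^{n-1}\mathcal{E},
\end{equation}
where $A$ is an $N\times N$ matrix and $\mathcal{E}$ is a uniformly distributed $b$-dimensional subspace of $\C^N$ (see \cite{RV} for the link with matrix orthogonal polynomials). The block Lanczos and Arnoldi methods look for eigenvectors in this space, so that the angles $\vartheta_j$ between $\mathcal{K}_n$ and the eigenvectors of $A$ have been much studied. For Hermitian matrices, upper bounds in terms of spectral gaps and worst-case guarantees may be found in \cite{MM}, \cite{CEMMR}, \cite{Sha}, \cite{Sharp}. For $b=1$, Kuijlaars used potential theory to decide which eigenvalues are found when $n$ is proportional to $N$ (\cite{Kui}).

Our main result determines these angles for each individual normal matrix. For a compactly supported probability measure $\mu$ on $\C$ and $\alpha>0$, define the \emph{saturated kernel}
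\begin{equation}\label{DefK}
K_{n,\alpha}(z):=\sup\left\{|p(z)|^2:\ \int\frac{p^*p}{1+|p|^2}\,d\mu\leq\alpha I_n\right\}\in(0,\infty],
\end{equation}
where $p=(p_1,\dots,p_n)$ runs over the rows of polynomials of degree less than $n$. Without the denominator, this would be $\alpha$ times the usual Christoffel--Darboux kernel. Let $A$ be normal with eigenvalues $z_1,\dots,z_N$, and let $\mu$ be their empirical distribution. We prove (Theorem \ref{ThKry}) that, with high probability,
\begin{equation}\label{Main}
K_{n,(1-\eps)b/N}(z_j)\ \leq\ \cot^2\vartheta_j\ \leq\ K_{n,(1+\eps)b/N}(z_j),\qquad 1\leq j\leq N,
\end{equation}
as soon as $0<\eps\leq 1/2$ and $b\geq C\eps^{-2}\log(1/\eps)\log(N/\eps)$, where $C$ is an absolute constant. The depth $n$ is arbitrary, the eigenvalues may be repeated or clustered at any scale, and the angles may be exponentially small. The order $\eps^{-2}$ is optimal. For a non-normal matrix, we obtain similar bounds on the distance from any given vector to $\mathcal{K}_n$, provided that $b$ is large compared with $n$.

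We then turn to the free setting, and compute the Fuglede--Kadison determinant of the compression of a positive matrix of operators by a free projection (Theorem \ref{ThDet}). For a unitary whose spectral distribution $\mu$ has no atom, this gives a Szeg\H{o} formula in terms of $K_{n,\alpha}$ and determines the distribution of each $\Gamma_k^*\Gamma_k$ through a finite-dimensional minimization (Theorem \ref{ThVer}). If $\mu$ has finite logarithmic energy, the rescaled Szeg\H{o} sum converges, as $n\to\infty$ and $n\alpha\to s\in(0,1]$, to a constrained energy which is the free entropy when $s=1$ (Theorem \ref{ThLim}). For $u_t$, this limit vanishes exactly when $s$ does not exceed the largest root of $x=\tanh(tx/4)$.

Several ingredients come from earlier work. The kernel solves an equation of Marchenko--Pastur type, of the kind used for deterministic equivalents in \cite{HLN}, \cite{LC}; see also \cite{BBH} for general Gaussian matrices. The errors there are additive, whereas Krylov matrices may be exponentially ill-conditioned in $n$. Multiplicative estimates are known for the span of independent identically distributed vectors (\cite{DLLM}, \cite{CM}), which is the case $m=1$ of Theorem \ref{ThGau}. Our proof removes the conditioning by a normalization akin to the operator scaling of Gurvits (\cite{Gur}), then follows a resolvent along a Brownian path as in the method of characteristics (\cite{SW}). Theorem \ref{ThDet} is a counterpart, for free projections, of the formula of Mai and Speicher for matrix-valued semicircular elements (\cite{MaS}) and of the variational formulas of Montanari and Saeed for block Wishart matrices (\cite{MoS}).

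The next section collects the facts we need, and Section 3 constructs the kernel. Section 4 deals with matrices and Section 5 with free projections. The last section concerns coefficients of large index and the free unitary Brownian motion.

\section{Reminder: free probability and orthogonal polynomials}
\subsection{Free probability}
Let $\mathscr{A}$ be a von Neumann algebra with a faithful normal tracial state $\phi$. For a positive $X\in M_m(\mathscr{A})$ and a projection $E\in\mathscr{A}$, acting diagonally, set
\[
\D_E(X):=(\Tr\otimes\phi)\log(EXE)\in[-\infty,\infty),\qquad \D:=\D_{\bf 1},
\]
the logarithm being taken in $M_m(E\mathscr{A}E)$. Up to normalization, this is the logarithm of the Fuglede--Kadison determinant. It is monotone in $X$, it vanishes at $a^*a$ when $a$ is block triangular with unit diagonal, and (\cite{FK}, \cite{HS})
\begin{equation}\label{Mult}
\D_E(a^*Xa)=\D_E(X)+\D_E(a^*a),\qquad a\in M_m(E\mathscr{A}E).
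\end{equation}

Write $\phi_m:={\rm id}\otimes\phi$. A self-adjoint $X\in M_m(\mathscr{A})$ has a matrix $R$-transform $\mathcal{R}$, analytic near $0\in M_m(\C)$, such that $g=\phi_m[(w+X)^{-1}]$ satisfies
\begin{equation}\label{RT}
g^{-1}=w+\mathcal{R}(-g)
\end{equation}
whenever $w\in M_m(\C)$ and $\|w^{-1}\|$ is small. The term of degree $k-1$ of $\mathcal{R}$ is linear in the free cumulants of order $k$ of the entries of $X$ (\cite{MS}, Chapters 9 and 10). Let $P$ be a projection of trace $\alpha$ which is free from these entries. Compression to $(P\mathscr{A}P,\phi/\alpha)$ multiplies the cumulants of order $k$ by $\alpha^{k-1}$ (\cite{NS}, Theorem 14.10). Hence the $R$-transform of $PXP$ is $g\mapsto\mathcal{R}(\alpha g)$.

Finally, let $U_t(z):=\sum_{k\geq1}\phi(u_t^k)z^k$ for $t>0$, so that $\Re(1+2U_t)$ is the Poisson integral of $\nu_t$. By \cite{Biane}, Lemma 12, the map $1+2U_t$ is a bijection from the open unit disc onto
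\begin{equation}\label{Dom}
\mathscr{G}_t:=\{Z:\ \Re Z>0,\ |\xi_t(Z)|<1\},\qquad \xi_t(Z):=\frac{Z-1}{Z+1}e^{tZ/2},
\end{equation}
and its inverse is $\xi_t$.

\subsection{Orthogonal polynomials}
Let $v(z)$ be the column vector such that $v(z)^*=(1,z,\dots,z^{n-1})$. Let $\sigma$ be a finite measure with infinite compact support, and $M:=(\int vv^*d\sigma)^{-1}$. The Christoffel--Darboux kernel of $\sigma$ is $K(x,y):=v(x)^*Mv(y)$, and we write $K(x):=K(x,x)$. We have $\iint|K(x,y)|^2\sigma(dx)\sigma(dy)=n$ and
\begin{equation}\label{Vdm}
\det[K(x_i,x_j)]_{i,j=1}^n=\det M\prod_{i\neq j}|x_i-x_j|.
\end{equation}
Divided by $n!$, this function is a probability density with respect to $\sigma^{\otimes n}$. The resulting orthogonal polynomial ensemble has one-point function $K(x)$ and two-point function $K(x)K(y)-|K(x,y)|^2$ (\cite{Kon}).

For a finite measure $\rho$ on $\mathbb{T}$, let
\[
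\Sigma(\rho):=\iint\log|x-y|\,\rho(dx)\rho(dy)=-\sum_{k\geq1}\frac1k\Big|\int z^k\rho(dz)\Big|^2.
\]
When $\rho$ is the distribution of a unitary, this is its free entropy (\cite{HP}). The functional $\Sigma$ is upper semicontinuous, and strictly concave on the measures of a given mass for which it is finite. Consequently, if $\mu$ is a probability measure with $\Sigma(\mu)>-\infty$ and $0<s\leq1$, then $\Sigma$ has a unique maximizer $\mu^{(s)}$ among the measures $\rho\leq\mu$ of mass $s$. It is the constrained equilibrium measure of Rakhmanov (\cite{Rak}, \cite{DS}).

\section{The saturated kernel}
Let $\Phi$ be a positive linear map from $M_m(\C)$ to a von Neumann algebra with a finite trace $\tau$. Define its adjoint by $\tau(Q\Phi(M))=\Tr(\Phi^*(Q)M)$. For $\beta,\lambda>0$, consider the equation
\begin{equation}\label{Eq}
\beta M^{-1}=\lambda I+\Psi(M),\qquad \Psi(M):=\Phi^*\big((1+\Phi(M))^{-1}\big),
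\end{equation}
whose unknown is a positive definite matrix $M$.

\begin{lem}\label{Comp}
Equation \eqref{Eq} has a unique solution $M(\beta,\lambda)$, and this solution minimizes
\begin{equation}\label{Func}
M\mapsto\tau\log(1+\Phi(M))+\lambda\Tr M-\beta\log\det M.
\end{equation}
If $X>0$ and $\beta X^{-1}\geq\lambda I+\Psi(X)$, then $X\leq M(\beta,\lambda)$. Moreover, $M(\beta,\lambda)/\beta$ is nondecreasing in $\beta$ and nonincreasing in $\lambda$.
\end{lem}
\begin{proof}
The function \eqref{Func} tends to infinity when an eigenvalue of $M$ tends to $0$ or to $\infty$. It therefore has a minimizer, which solves \eqref{Eq}. Let $M$ be any solution, let $X$ be as in the statement, and let $c$ be the least number such that $X\leq cM$. If $c>1$, then $\Psi(X)\geq\Psi(cM)\geq\Psi(M)/c$, whence
\[
\beta X^{-1}\geq\beta(cM)^{-1}+(1-1/c)\lambda I.
\]
Thus $cM-X$ is positive definite, which contradicts the choice of $c$. This proves $X\leq M$, and uniqueness follows. Finally, if $c\geq1$ and $\lambda'\leq\lambda$, then $X=cM(\beta,\lambda)$ satisfies $c\beta X^{-1}\geq\lambda'I+\Psi(X)$, so that $X\leq M(c\beta,\lambda')$.
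\end{proof}

Now let $\mu$ be a compactly supported probability measure on $\C$, and take $m=n$ and $\Phi(M)=v^*Mv\in L^\infty(\mu)$. Then $\Psi(M)=\int vv^*(1+v^*Mv)^{-1}d\mu$.

\begin{pro}\label{ProK}
For all $\alpha>0$ and $z\in\C$,
\[
K_{n,\alpha}(z)=\lim_{\lambda\downarrow0}v(z)^*M(\alpha,\lambda)v(z).
\]
If $\mu$ has no atom and $n\alpha<1$, then $M(\alpha,\lambda)$ converges to a positive definite matrix $M_{n,\alpha}$, which minimizes \eqref{Func} for $\beta=\alpha$ and $\lambda=0$. In this case, $K_{n,\alpha}$ is the Christoffel--Darboux kernel of the measure
\begin{equation}\label{Sigma}
\sigma:=\frac{\mu}{\alpha(1+K_{n,\alpha})}.
\end{equation}
\end{pro}
\begin{proof}
Write a row of polynomials as $p=v^*B$ with $B\in M_n(\C)$. The constraint in \eqref{DefK} reads $B^*\Psi(BB^*)B\leq\alpha I$, and it holds for $B=M(\alpha,\lambda)^{1/2}$. Conversely, multiplying an admissible $B$ by a number in $(0,1)$ makes the constraint strict. Hence we may restrict the supremum to invertible matrices $B$ satisfying the strict constraint. For these, $X=BB^*$ satisfies $\alpha X^{-1}\geq\lambda I+\Psi(X)$ for small $\lambda$, and $X\leq M(\alpha,\lambda)$ by Lemma \ref{Comp}. This proves the first claim.

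Next, multiply \eqref{Eq} by $M=M(\alpha,\lambda)$ and take the trace:
\[
\int\frac{v^*Mv}{1+v^*Mv}\,d\mu=n\alpha-\lambda\Tr M\leq n\alpha.
\]
Suppose that $\|M\|\to\infty$ as $\lambda\downarrow0$, and let $M_0\neq0$ be a limit point of $M/\|M\|$. Then $v^*Mv\to\infty$ outside the finite set $\{v^*M_0v=0\}$. This is impossible when $\mu$ has no atom and $n\alpha<1$. Thus $M(\alpha,\lambda)$ increases to a finite limit, and it remains to let $\lambda\downarrow0$ in \eqref{Eq} and in \eqref{Func}.
\end{proof}

\section{Angles with a random Krylov space}
We first prove a result on the span of independent copies of a Gaussian matrix. Let $Z$ be a centered complex Gaussian $N\times m$ matrix which is circularly symmetric, that is, $\E[Z_{ij}Z_{kl}]=0$ for all indices. We apply Lemma \ref{Comp} to
\[
\Phi(M):=\E[ZMZ^*],\qquad \Phi^*(Q)=\E[Z^*QZ],\qquad \tau=\Tr.
\]
Suppose that the rows of $Z$ are split into $r$ mutually independent groups, with coordinate projections $\pi_1,\dots,\pi_r$, and that each $\Phi^*(\pi_j)$ has rank at most $d\geq1$. One can always take $r=1$ and $d=m$.

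Let $Z_1,\dots,Z_b$ be independent copies of $Z$, and let $Y:=[Z_1,\dots,Z_b]$ be the resulting map from $(\C^m)^b$ to $\C^N$. An $m\times m$ matrix acts diagonally on $(\C^m)^b$. Below, $c$ and $C$ denote positive absolute constants, and
\[
\mathfrak{p}:=\exp\left(-\frac{c\,b\,\eps^2}{\log(1/\eps)}\right),\qquad 0<\eps\leq\frac12.
\]

\begin{thrm}\label{ThGau}
Let $\lambda>0$ and $M_\pm:=M((1\pm\eps)b,\lambda)$. For any given $\xi\in(\C^m)^b$ and $x\in\C^N$, the inequalities
\begin{gather}
\xi^*M_-\xi\ \leq\ b\,\xi^*(\lambda+Y^*Y)^{-1}\xi\ \leq\ \xi^*M_+\xi,\label{G1}\\
(1-\eps)\,x^*(I+\Phi(M_+))^{-1}x\ \leq\ x^*(I+YY^*/\lambda)^{-1}x\ \leq\ (1+\eps)\,x^*(I+\Phi(M_-))^{-1}x\label{G2}
\end{gather}
hold with probability at least $1-r(C/\eps)^{4d}\,\mathfrak{p}$.
\end{thrm}
\begin{proof}
We treat in parallel the two inequalities involving $M_+$ (case $+$) and the two involving $M_-$ (case $-$). Set $\theta:=1\pm\eps$ and $M:=M_\pm$.

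\emph{Normalization.} Let
\[
L:=I-(I+\Phi(M))^{-1},\qquad T:=I-\frac{\lambda M}{\theta b},\qquad \hat Z:=(I-L)^{1/2}ZM^{1/2}.
\]
The matrix $L$ commutes with the $\pi_j$, so that $\hat Z$ satisfies our assumptions with the same $r$ and $d$. By \eqref{Eq}, its covariance maps satisfy
\begin{equation}\label{Norm}
\hat\Phi(I)=L,\qquad \hat\Phi^*(I)=\theta bT,\qquad 0\leq L<I,\qquad 0\leq T<I.
\end{equation}
Let $\hat Z_1(t),\dots,\hat Z_b(t)$, $0\leq t\leq1$, be independent matrix Brownian motions with $\hat Z_i(1)=(I-L)^{1/2}Z_iM^{1/2}$, and put $X_t:=b^{-1/2}[\hat Z_1(t),\dots,\hat Z_b(t)]$. For positive definite $B$ and $D$, the matrix
\begin{equation}\label{Lin}
H=\begin{pmatrix}-B&X^*\\ X&D\end{pmatrix}
\end{equation}
is invertible, and the diagonal blocks of $G:=H^{-1}$ are $-R$ and $Q$, where
\[
R:=(B+X^*D^{-1}X)^{-1},\qquad Q:=(D+XB^{-1}X^*)^{-1}.
\]
For $X=X_1$, $B=\theta(I-T)$ and $D=I-L$, these matrices are
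\[
R_*=bM^{-1/2}(\lambda+Y^*Y)^{-1}M^{-1/2},\qquad Q_*=(I-L)^{-1/2}(I+YY^*/\lambda)^{-1}(I-L)^{-1/2}.
\]
It is therefore enough to prove, for two given unit vectors $\hat\xi$ and $\hat x$, that
\begin{equation}\label{Goal}
(+)\quad\hat\xi^*R_*\hat\xi\leq1,\ \ \hat x^*Q_*\hat x\geq1-\eps;\qquad\quad(-)\quad\hat\xi^*R_*\hat\xi\geq1,\ \ \hat x^*Q_*\hat x\leq1+\eps.
\end{equation}

\emph{The path.} Set $\delta:=\eps/10\leq1/20$, $\ell:=\log(1+1/\delta)>3$, and
\[
\omega(t):=\frac{\delta}{\ell(1-t+\delta)},\qquad \Omega(t):=\int_t^1\omega(s)\,ds,\qquad \kappa(t):=\frac{1-t+\delta}{2}.
\]
Then $\Omega(0)=\delta$ and $\Omega(t)\leq(1-t)/3$. Define $H_t,G_t,R_t,Q_t$ by \eqref{Lin}, with $X=X_t$ and
\begin{align*}
(+)\quad B_t&:=\theta(I-tT)-5\delta(1-t)-\Omega(t),& D_t&:=I-tL+\Omega(t)+\delta,\\
(-)\quad B_t&:=\theta(I-tT)+5\delta(1-t)+\Omega(t)+\delta,& D_t&:=I-tL-\Omega(t).
\end{align*}
By \eqref{Norm}, $B_t$ and $D_t$ are positive definite for all $t\in[0,1]$, and
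\begin{equation}\label{Low}
(+)\quad D_t\geq\max(\kappa(t),\delta);\qquad\quad(-)\quad B_t\geq\max(\kappa(t),\delta).
\end{equation}
At the two ends of the path,
\begin{equation}\label{Ends}
\begin{aligned}
(+)\quad R_0&=(1+4\delta)^{-1}I,& Q_0&=(1+2\delta)^{-1}I,& R_*&\leq R_1,& Q_*&\geq Q_1,\\
(-)\quad R_0&=(1-3\delta)^{-1}I,& Q_0&=(1-\delta)^{-1}I,& R_*&\geq R_1,& Q_*&\leq Q_1.
\end{aligned}
\end{equation}

\emph{A stopping time.} Call $R$-observable a process $\Tr(\rho R_t)$, and $Q$-observable a process $\Tr(\rho Q_t)$, where $\rho$ is a deterministic positive matrix of trace one. Let $\bar R_t\in M_m(\C)$ be the average of the $b$ diagonal blocks of $R_t$. Let $\mathcal{V}_j$ be the range of $T_j:=\hat\Phi^*(\pi_j)$, and consider on this space the operators
\[
R_t^{(j)}:=\text{the compression of $\bar R_t$ to $\mathcal{V}_j$},\qquad Q_t^{(j)}:=T_j^{-1/2}\,\hat\Phi^*(\pi_jQ_t\pi_j)\,T_j^{-1/2}.
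\]
For a unit vector $w\in\mathcal{V}_j$, both $w^*R_t^{(j)}w$ and $w^*Q_t^{(j)}w$ are observables. We follow these for all $j$ and all $w$ in a $(\delta^2/10)$-net of the unit sphere of $\mathcal{V}_j$, together with $\hat\xi^*R_t\hat\xi$ and $\hat x^*Q_t\hat x$. This makes at most $2+2r(30/\delta^2)^{2d}$ observables.

In case $+$, let $\zeta$ be the first time at which one of these $R$-observables has been multiplied by $1+\delta$, or one of these $Q$-observables has been divided by $1+\delta$, relative to its initial value. In case $-$, exchange the roles of $R$ and $Q$. Put $\zeta=\infty$ if this never happens on $[0,1]$. By \eqref{Ends}, up to time $\zeta$:
\begin{itemize}
\item in case $+$, the $R$-observables we follow are at most $1-2\delta$, and the $Q$-observables are at least $1-3\delta$;
\item in case $-$, the $R$-observables we follow are at least $1+2\delta$, and the $Q$-observables are at most $1+3\delta$.
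\end{itemize}
Moreover, $R_t^{(j)}$ and $Q_t^{(j)}$ then have norm at most $1/\delta$. For the one which is bounded above on the net, the norm is even at most $2$; for the other one, use \eqref{Low}. Passing from the net to the sphere thus costs at most $\delta/5$, and we get
\begin{equation}\label{Bar}
\pm(I-R_t^{(j)})\geq0,\qquad \pm(Q_t^{(j)}-I)\geq-\tfrac{16}{5}\delta,\qquad t\leq\zeta\wedge1.
\end{equation}

\emph{The drift.} It\^o's formula reads $dG=-G\,dH\,G+G\,dH\,G\,dH\,G$. The off-diagonal blocks of $dH\,G\,dH$ vanish by circular symmetry, while
\[
dX^*Q\,dX=b^{-1}\hat\Phi^*(Q)\,dt,\qquad dX\,R\,dX^*=\hat\Phi(\bar R)\,dt.
\]
In view of \eqref{Norm}, the drift of $G_t$ is $G_tW_tG_t$, where
\[
W_t=\begin{pmatrix}b^{-1}\hat\Phi^*(Q_t-I)\pm(5\delta+\omega(t))&0\\0&\hat\Phi(I-\bar R_t)\pm\omega(t)\end{pmatrix}.
\]
Since the groups of rows are independent, $\hat\Phi^*(Q)=\sum_j\hat\Phi^*(\pi_jQ\pi_j)$. As $\theta\leq3/2$, the bound \eqref{Bar} gives
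\[
\pm b^{-1}\hat\Phi^*(Q_t-I)\geq-\tfrac{16}{5}\delta\,\theta T\geq-5\delta.
\]
Similarly, $\hat\Phi(I-\bar R_t)$ is block diagonal, and $\hat Z^*\pi_j$ takes its values in $\mathcal{V}_j$ almost surely. Hence $\pm\hat\Phi(I-\bar R_t)\geq0$. Altogether,
\begin{equation}\label{Drift}
\pm W_t\geq\omega(t),\qquad t\leq\zeta\wedge1.
\end{equation}

\emph{The quadratic variation.} Let $a$ be a fixed vector in one of the two summands of $(\C^m)^b\oplus\C^N$. Write $G_ta=(y,y')$ with $y=(y_1,\dots,y_b)$, and let $f_t:=|a^*G_ta|$. One of the two components of $H_t(y,y')=a$ vanishes. Pairing both components with $y$ and $y'$, we find
\[
f_t=y^*B_ty+y'^*D_ty'\geq\kappa(t)\min(|y|^2,|y'|^2),
\]
where the inequality is \eqref{Low}. Up to a sign, the martingale part of $df_t$ is $2\Re(y'^*dX_t\,y)$. Since $\hat\Phi(I)\leq I$, it follows that
\[
\frac{d\langle f\rangle_t}{dt}=\frac2b\sum_{i=1}^by'^*\hat\Phi(y_iy_i^*)y'\leq\frac2b|y|^2|y'|^2\leq\frac{2f_t}{b\kappa(t)}|G_ta|^2.
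\]
For an arbitrary observable $f_t$, write $\rho=\sum_ka_ka_k^*$. The Minkowski and Cauchy--Schwarz inequalities then give
\begin{equation}\label{QV}
\frac{d\langle f\rangle_t}{dt}\leq\frac{2f_t}{b\kappa(t)}\,\mathcal{N}_t,\qquad \mathcal{N}_t:=\sum_k|G_ta_k|^2.
\end{equation}

\emph{Conclusion.} The product $b\kappa(t)\omega(t)=b\delta/(2\ell)$ is constant. Set $p:=b\delta/(2\ell)-1$; we may assume that $p>0$, since otherwise the theorem is empty for large $C$. By \eqref{Drift}, an observable which is stopped when it increases has drift at most $-\omega\mathcal{N}$, and one which is stopped when it decreases has drift at least $\omega\mathcal{N}$. Put $F_t:=(f_t/f_0)^p$ in the first case and $F_t:=(f_t/f_0)^{-p}$ in the second. By \eqref{QV}, up to time $\zeta$, the drift of $F_t$ is at most
\[
\frac{pF_t\,\mathcal{N}_t}{f_t}\left(-\omega(t)+\frac{p+1}{b\kappa(t)}\right)=0.
\]
Thus $F_{t\wedge\zeta}$ is a positive supermartingale starting at $1$, and a given observable causes the stop with probability at most
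\[
(1+\delta)^{-p}\leq2\exp\big(-b\delta^2/(4\ell)\big).
\]
On the event $\{\zeta=\infty\}$, the inequalities \eqref{Goal} follow from \eqref{Ends}. A union bound over the observables and the two cases ends the proof.
\end{proof}

We now come to the space \eqref{Kry}. Let $g$ be a standard complex Gaussian vector in $\C^N$, and take $Z=[g,Ag,\dots,A^{n-1}g]$. The range of $Y$ is then distributed as $\mathcal{K}_n$, and
\[
\Phi(M)=\sum_{k,l=0}^{n-1}M_{kl}A^kA^{*l}.
\]
By Lemma \ref{Comp}, the deterministic matrix
\[
\Pi_\beta:=\lim_{\lambda\downarrow0}\big(I+\Phi(M(\beta,\lambda))\big)^{-1}
\]
is well defined. If $A$ is normal with empirical spectral distribution $\mu$, dividing \eqref{Eq} by $N$ and using Proposition \ref{ProK} shows that $\Pi_\beta$ is the function $1/(1+K_{n,\beta/N})$ of $A$.

\begin{thrm}\label{ThKry}
Let $A$ be a complex $N\times N$ matrix, $n\geq1$, $1\leq b\leq N$ and $0<\eps\leq1/2$.
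\begin{enumerate}
\item For any given $x\in\C^N$,
\[
(1-\eps)\,x^*\Pi_{(1+\eps)b}\,x\ \leq\ {\rm dist}(x,\mathcal{K}_n)^2\ \leq\ (1+\eps)\,x^*\Pi_{(1-\eps)b}\,x
\]
with probability at least $1-(C/\eps)^{4n}\,\mathfrak{p}$. If $A$ is normal, the probability is also at least $1-N(C/\eps)^4\,\mathfrak{p}$.
\item Assume that $A$ is normal. Fix an orthonormal basis with $Ae_j=z_je_j$, and let $\vartheta_j$ be the angle between $e_j$ and $\mathcal{K}_n$. Then the inequalities \eqref{Main} hold in $[0,\infty]$, for all $j$ at once, with probability at least $1-N^2(C/\eps)^4\,\mathfrak{p}$.
\end{enumerate}
\end{thrm}
\begin{proof}
In general, we take $r=1$ and $d=n$. If $A$ is normal, the rows of $Z$ in the basis $(e_j)$ are the independent vectors $g_jv(z_j)^*$, so that we can take $r=N$ and $d=1$. The probability bound of Theorem \ref{ThGau} does not depend on $\lambda$. By Fatou's lemma, it is also a lower bound for the probability that \eqref{G1} and \eqref{G2} hold for infinitely many terms of a given sequence $\lambda\downarrow0$. Since $(I+YY^*/\lambda)^{-1}$ converges to the projection onto $\mathcal{K}_n^\perp$, the first claim follows.

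For the second one, fix $j$ and set $v:=v(z_j)$ and $\xi:=Y^*e_j$. Let a prime denote the objects obtained when the $j$-th row of $Z$ is replaced by zero. Then $Y^*Y=Y'^*Y'+\xi\xi^*$ and $\cos^2\vartheta_j=\lim_{\lambda\downarrow0}\xi^*(\lambda+Y^*Y)^{-1}\xi$. By the Sherman--Morrison formula,
\[
\cot^2\vartheta_j=\lim_{\lambda\downarrow0}q_\lambda,\qquad q_\lambda:=\xi^*(\lambda+Y'^*Y')^{-1}\xi.
\]
Now $\xi=(w_1v,\dots,w_bv)$, where $w$ is a standard complex Gaussian vector independent of $Y'$. Put $\eta:=\eps/4$. Outside an event of probability $2e^{-cb\eps^2}$, we have $1-\eta\leq|w|^2/b\leq1+\eta$. Apply \eqref{G1} to $Y'$ with $\eta$ in place of $\eps$, conditionally on $w$, and use the monotonicity of $M'(\beta,\lambda)/\beta$. This gives
\[
v^*M'((1-\eta)^2b,\lambda)v\leq q_\lambda\leq v^*M'((1+\eta)^2b,\lambda)v
\]
with probability at least $1-N(C/\eps)^4\mathfrak{p}$, after adjusting the constants. Besides, for every $X>0$,
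\[
0\leq\Psi(X)-\Psi'(X)=\frac{vv^*}{1+v^*Xv}\leq X^{-1}.
\]
Lemma \ref{Comp} therefore yields $M(\beta,\lambda)\leq M'(\beta,\lambda)\leq M(\beta+1,\lambda)$. We may assume that $\eps b\geq4$, since the claim is empty otherwise. Then $(1+\eta)^2b+1\leq(1+\eps)b$ and $(1-\eta)^2\geq1-\eps$. It remains to let $\lambda\downarrow0$ as above, to use Proposition \ref{ProK}, and to take a union bound over $j$.
\end{proof}

\begin{remark}
For $n=1$ and $\alpha<1$, we have $K_{1,\alpha}=\alpha/(1-\alpha)$, while $\cos^2\vartheta_j$ follows the Beta distribution with parameters $(b,N-b)$. When $b\leq N/2$, its relative fluctuations are of order $b^{-1/2}$. Hence $\eps$ cannot be of smaller order in \eqref{Main}.

Neither can the dependence on $d$ be dropped from Theorem \ref{ThGau}. Let $Z$ be the map $y\mapsto g\wedge y$ from $\C^m$ to $\bigwedge^2\C^m$. Then $\Phi(I)=2I$ and $\Phi^*(I)=(m-1)I$, so that $M(\beta,\lambda)$ is scalar and tends to infinity as $\lambda\downarrow0$ when $\beta\geq m/2$. For $b=3m/4$ and $\eps=1/4$, the right-hand side of \eqref{G2} thus tends to zero. Yet the range of $Y$ has codimension $\binom{m-b}{2}$.
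\end{remark}

\section{Szeg\H{o} formula and operator Verblunsky coefficients}
In this section, $P\in\mathscr{A}$ is a projection of trace $\alpha\in(0,1)$, and
\[
h(\alpha):=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)=\min_{x>0}\,[\log(1+x)-\alpha\log x].
\]
The functional which defines the saturated kernel also computes the determinants of free compressions.

\begin{thrm}\label{ThDet}
Let $\mathscr{B}\subset\mathscr{A}$ be a von Neumann subalgebra free from $P$, and let $X\in M_m(\mathscr{B})$ be positive. Then
\[
\D_P(X)=\inf_{M>0}\left\{\D(1+M^{1/2}XM^{1/2})-\alpha\log\det M\right\}-mh(\alpha),
\]
where $M$ runs over the positive definite matrices in $M_m(\C)$.
\end{thrm}
\begin{proof}
By monotone convergence, it suffices to prove the formula for $X_\lambda:=X+\lambda$, $\lambda>0$. The function to be minimized is then
\[
\psi_\lambda(M)=\D(M^{-1}+X_\lambda)+(1-\alpha)\log\det M\geq\log\det(I+\lambda M)-\alpha\log\det M,
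\]
and the lower bound shows that the minimum is attained. Let $H\neq0$ be a Hermitian matrix. Along the geodesic $s\mapsto M^{1/2}e^{sH}M^{1/2}$, the second derivative of $\psi_\lambda$ at $s=0$ equals
\[
(\Tr\otimes\phi)[qH(1-q)H]>0,\qquad q:=(1+M^{1/2}X_\lambda M^{1/2})^{-1}.
\]
Hence $\psi_\lambda$ has a unique critical point $M_\lambda$, which is nondegenerate and therefore real analytic in $\lambda$. The critical point equation reads
\[
g:=\phi_m[(M_\lambda^{-1}+X_\lambda)^{-1}]=(1-\alpha)M_\lambda,
\]
and the derivative of $\min\psi_\lambda$ with respect to $\lambda$ is $\Tr g$.

Since $g\leq(M_\lambda^{-1}+\lambda)^{-1}\leq1/\lambda$, we may use \eqref{RT} for large $\lambda$. It gives $g^{-1}=M_\lambda^{-1}+\lambda+\mathcal{R}(-g)$, that is, $\alpha g^{-1}=\lambda+\mathcal{R}(-g)$. Thus $g/\alpha$ is a fixed point of
\[
y\mapsto(\lambda+\mathcal{R}(-\alpha y))^{-1}.
\]
By \eqref{RT} in the compressed algebra, so is $\alpha^{-1}\phi_m[(PX_\lambda P)^{-1}]$. Both fixed points are $O(1/\lambda)$, and for large $\lambda$ the map is a contraction of a fixed small ball. They are therefore equal, so that $\D_P(X_\lambda)$ also has derivative $\Tr g$.

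Consequently, $\min\psi_\lambda-\D_P(X_\lambda)$ is constant for large $\lambda$, and then for all $\lambda>0$ by analyticity. Finally, $\lambda\leq X_\lambda\leq\lambda+\|X\|$ shows that, as $\lambda\to\infty$,
\[
\D_P(X_\lambda)=m\alpha\log\lambda+o(1),\qquad\min\psi_\lambda=m\alpha\log\lambda+mh(\alpha)+o(1).\qedhere
\]
\end{proof}

Now let $u$ be a unitary with spectral distribution $\mu$, such that $P$ is free from $\{u,u^*\}$. The counterpart of $\mathcal{K}_n$ is the projection
\[
E_n:=\bigvee_{k=0}^{n-1}u^kPu^{-k},\qquad E_0:=0.
\]
Let $O_k^-$ and $O_k^+$ be the partial isometries in the polar decompositions of
\[
B_k^-:=({\bf 1}-uE_ku^*)P\qquad\text{and}\qquad B_k^+:=({\bf 1}-uE_ku^*)u^{k+1}P.
\]
We define the {\bf operator Verblunsky coefficients} and their squared moduli by
\[
\Gamma_k:=(O_k^+)^*O_k^-\in P\mathscr{A}P,\qquad J_k:=\Gamma_k^*\Gamma_k.
\]
This is the usual description of Verblunsky coefficients as partial correlations. For matrices, it agrees with the definition of \cite{DPS} up to unitary factors and adjoints. In particular, $J_0=PuPu^*P$. For a continuous function $F$ from $\mathbb{T}$ to the positive $q\times q$ matrices, set
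\[
S_n(F):=\inf_{M>0}\left\{\int\log\det\big[I+M(vv^*\otimes F)\big]\,d\mu-\alpha\log\det M\right\},
\]
where $M$ has size $nq$.

\begin{thrm}\label{ThVer}
Assume that $\mu$ has no atom, $n\geq1$ and $n\alpha<1$. Write $K:=K_{n,\alpha}$.
\begin{enumerate}
\item We have $\phi(E_n)=n\alpha$ and, for every continuous function $f$,
\[
\phi(E_nf(u))=\int f\,\frac{K}{1+K}\,d\mu.
\]
\item The following Szeg\H{o} formula holds:
\begin{equation}\label{Sze}
\sum_{k=0}^{n-2}(n-1-k)\,\phi\log({\bf 1}-J_k)=\int\log(1+K)\,d\mu-\alpha\log\det M_{n,\alpha}-nh(\alpha).
\end{equation}
\item The distribution of $J_{n-1}$ is determined by
\[
\phi\log({\bf 1}-x^2J_{n-1})=S_n(F_x)-2S_n(1)-(n-1)\alpha\log(1-x^2),\qquad 0\leq x<1,
\]
where $F_x(z):=\begin{pmatrix}1&xz\\x\bar z&1\end{pmatrix}$.
\end{enumerate}
\end{thrm}
\begin{proof}
Consider the row $Y:=(P,uP,\dots,u^{n-1}P)$, whose Gram matrix is the Toeplitz matrix $Y^*Y=[Pu^{l-k}P]_{k,l}$. Set $\Theta_n:=\D_P(Y^*Y)$ and $\Theta_0:=0$. By Theorem \ref{ThDet}, $\Theta_n=S_n(1)-nh(\alpha)$. By Proposition \ref{ProK}, this is the right-hand side of \eqref{Sze}, and it is finite. Hence $Y^*Y$ has trivial kernel, and $Y=O|Y|$ with $O^*O=I_n\otimes P$ and $OO^*=E_n$. In particular, $\phi(E_n)=n\alpha$. Applying Theorem \ref{ThDet} to $(vv^*\otimes F)(u)$ and using \eqref{Mult}, we get
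\begin{equation}\label{DE}
\D_{E_n}(F(u))=S_n(F)-qS_n(1).
\end{equation}

Take $F=1+xf$, with $f$ real and $x$ small, and test the infimum $S_n(F)$ at $M_{n,\alpha}$:
\[
\D_{E_n}(1+xf(u))\leq\int\log\Big(1+\frac{xfK}{1+K}\Big)d\mu.
\]
Both sides are smooth in $x$ and vanish at $x=0$. Their derivatives at $0$ are therefore equal, which proves (1).

Next, if a row $Y_1=O_1|Y_1|$ has trivial kernel and $Y_2$ is another row, then \eqref{Mult} and a Schur complement give
\[
\D_P\big((Y_1,Y_2)^*(Y_1,Y_2)\big)=\D_P(Y_1^*Y_1)+\D_P\big(Y_2^*({\bf 1}-O_1O_1^*)Y_2\big).
\]
Let $k\leq n-1$ and $Y_1=(uP,\dots,u^kP)$, so that $O_1O_1^*=uE_ku^*$. The choices $Y_2=P$ and $Y_2=u^{k+1}P$ show that $\D_P(|B_k^\pm|^2)=\Theta_{k+1}-\Theta_k$. This is finite, whence $(O_k^\pm)^*O_k^\pm=P$. The choice $Y_2=(P,u^{k+1}P)$ then gives
\[
\Theta_{k+2}-\Theta_k=2(\Theta_{k+1}-\Theta_k)+\D_P\begin{pmatrix}P&\Gamma_k^*\\ \Gamma_k&P\end{pmatrix}.
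\]
In other words, $\Theta_{k+2}-2\Theta_{k+1}+\Theta_k=\phi\log({\bf 1}-J_k)$. Since $\Theta_0=\Theta_1=0$, summing twice proves (2).

Finally, put $E':=uE_{n-1}u^*$ and $O^\pm:=O_{n-1}^\pm$. We have the orthogonal decompositions $E_n=E'+O^-(O^-)^*$ and $uE_nu^*=E'+O^+(O^+)^*$. Therefore
\[
E_nuE_nu^*E_n=E'+O^-J_{n-1}(O^-)^*,
\]
and a Schur complement yields
\[
\D_{E_n}(F_x(u))=\phi\log({\bf 1}-x^2E_nuE_nu^*E_n)=(n-1)\alpha\log(1-x^2)+\phi\log({\bf 1}-x^2J_{n-1}).
\]
Together with \eqref{DE}, this proves the formula in (3). Its Taylor coefficients at $x=0$ give all the moments of $J_{n-1}$.
\end{proof}

\begin{remark}
The number $\phi(E_n)$ is nondecreasing in $\alpha$, as one sees by taking nested projections free from $u$. Hence, for $\mu$ without atoms, $E_n={\bf 1}$ when $n\alpha\geq1$. Theorem \ref{ThVer} thus covers every step before the orthogonalization terminates. At the other extreme, $\|Pu^jP-\phi(u^j)P\|\to0$ as $\alpha\to0$, by the description of compressions as free convolution powers (\cite{NS}) and the norm bound for free sums (\cite{Voi}). For fixed $k$, the operator $J_k$ then approaches $|\gamma_k|^2P$, where $\gamma_k$ is the scalar Verblunsky coefficient of $\mu$.
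\end{remark}

\section{Coefficients of large index and the free unitary Brownian motion}
We keep the notation of the previous section, and let the index grow like $1/\alpha$.

\begin{thrm}\label{ThLim}
Assume that $\Sigma(\mu)>-\infty$. Let $n\to\infty$ and $\alpha\to0$ in such a way that $n\alpha<1$ and $n\alpha\to s\in(0,1]$. Then
\begin{equation}\label{Lim}
\alpha\sum_{k=0}^{n-2}(n-1-k)\,\phi\log({\bf 1}-J_k)\longrightarrow\Sigma(\mu^{(s)}),
\end{equation}
and $\phi(E_nf(u))\to\int f\,d\mu^{(s)}$ for every continuous $f$. For $s=1$, the limit in \eqref{Lim} is the free entropy of $u$.
\end{thrm}
\begin{proof}
The measure $\mu$ has no atom. Write $K=K_{n,\alpha}$, $M=M_{n,\alpha}$ and $\rho_n:=K(1+K)^{-1}\mu$, a measure of mass $n\alpha$. Since $\alpha nh(\alpha)\to0$, Theorem \ref{ThVer} reduces the claim to $\alpha S_n(1)\to\Sigma(\mu^{(s)})$ and $\rho_n\to\mu^{(s)}$.

Let $\rho\leq\mu$ have mass $n\alpha$. By Hadamard's inequality, the determinant \eqref{Vdm} is at most $\prod_i(1+K(x_i))$. Take logarithms and integrate against $(\rho/n\alpha)^{\otimes n}$:
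\[
\log\det M+\frac{n-1}{n\alpha^2}\,\Sigma(\rho)\leq\frac1\alpha\int\log(1+K)\,d\mu.
\]
This means that $\alpha S_n(1)\geq(1-1/n)\Sigma(\rho)$. Choose for $\rho$ a multiple of $\mu^{(s)}$ if $n\alpha\leq s$, and a convex combination of $\mu^{(s)}$ and $\mu$ otherwise. By dominated convergence,
\begin{equation}\label{Inf}
\liminf\alpha S_n(1)\geq\Sigma(\mu^{(s)}).
\end{equation}

For the converse, let $(x_1,\dots,x_n)$ be the orthogonal polynomial ensemble of the measure \eqref{Sigma}. Its intensity is $K\sigma=\rho_n/\alpha$. Its relative entropy with respect to $\mu^{\otimes n}$ is nonnegative, which by \eqref{Vdm} reads
\[
\log\det M+\E\sum_{i\neq j}\log|x_i-x_j|-\log(n!\,\alpha^n)-\frac1\alpha\int\log(1+K)\,d\rho_n\geq0.
\]
Since $n!\,\alpha^n\geq(n\alpha/e)^n$ and $\log(1+K)/(1+K)\leq1$, we deduce
\[
\alpha S_n(1)\leq\alpha^2\,\E\sum_{i\neq j}\log|x_i-x_j|+O(\alpha).
\]
Fix $\eta>0$ and bound $\log|x-y|$ by the continuous function $l_\eta(x,y):=\log\max(|x-y|,\eta)$. The expression of the two-point function gives
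\[
\alpha S_n(1)\leq\iint l_\eta\,d\rho_n\,d\rho_n+n\alpha^2\|l_\eta\|_\infty+O(\alpha).
\]
Consider a subsequence along which $\rho_n$ converges weakly. Its limit $\rho$ has mass $s$ and satisfies $\rho\leq\mu$. Letting $n\to\infty$ and then $\eta\downarrow0$, we get $\limsup\alpha S_n(1)\leq\Sigma(\rho)$ along this subsequence. By \eqref{Inf} and the uniqueness of the maximizer, $\rho=\mu^{(s)}$. Both convergences follow.
\end{proof}

For $t>0$, let $m(t)$ be the largest root of the Curie--Weiss equation $x=\tanh(tx/4)$. It vanishes for $t\leq4$ and lies in $(0,1)$ for $t>4$.

\begin{pro}
Theorem \ref{ThLim} applies to $u=u_t$ for every $t>0$. The limit in \eqref{Lim} is zero if $s\leq m(t)$, and negative if $s>m(t)$. In the first case,
\[
\frac1n\sum_{k=0}^{n-1}\frac{\phi(J_k)}{\phi(P)}\longrightarrow0.
\]
\end{pro}
\begin{proof}
We have $|\xi_t(Z)|\geq|\xi_t(\Re Z)|$ when $\Re Z>0$. By \eqref{Dom}, the set of values of the Poisson integral of $\nu_t$ is therefore $\{x>0:|\xi_t(x)|<1\}$. This set is bounded, so that $\nu_t$ has a bounded density and $\Sigma(\nu_t)>-\infty$. For $0<x<1$, the condition $|\xi_t(x)|<1$ is equivalent to $x>\tanh(tx/4)$. Hence the infimum of the Poisson integral is $m(t)$, and $\nu_t$ dominates $s$ times the Haar measure if and only if $s\leq m(t)$. Since $\Sigma\leq0$, with equality only at multiples of the Haar measure, the claim on the limit follows.

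When this limit is zero, the inequality $J_k\leq-\log({\bf 1}-J_k)$ shows that the numbers $j_k:=\phi(J_k)/\alpha\in[0,1]$ satisfy $n^{-2}\sum_{k<n}(n-1-k)j_k\to0$. Thus $n^{-1}\sum_{k\leq(1-\eta)n}j_k\to0$ for every $\eta>0$, and the remaining terms contribute at most $\eta+1/n$.
\end{proof}

\begin{remark}
For $\mu=\nu_t$, the integrals defining $S_n(1)$ and $S_n(F_x)$ can be carried out. Their integrands are logarithms of positive trigonometric polynomials, which factor as $a\prod_i|1-\zeta_iz|^2$ with $|\zeta_i|<1$. The change of variable $\zeta=\xi_t(1+2U)$ gives
\[
\int\log|1-\zeta z|^2\,\nu_t(dz)=-2\Re\int_0^\zeta\frac{U_t(z)}{z}\,dz=-\Re\left[2\log(1+U)+tU^2\right],\qquad U=U_t(\zeta).
\]
For instance, when $n=2$ and $\alpha<1/2$, the matrix $M_{2,\alpha}$ is real and Toeplitz, so that $4\det M_{2,\alpha}=K(1)K(-1)$. Formula \eqref{Sze} then becomes the following identity for the free Jacobi process:
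\begin{multline*}
\phi\log({\bf 1}-Pu_tPu_t^*P)+2h(\alpha)\\
=\min\left\{\log a-2\log(1+U_t(\zeta))-tU_t(\zeta)^2-\alpha\log\frac{[a(1-\zeta)^2-1][a(1+\zeta)^2-1]}{4}\right\},
\end{multline*}
where the minimum is over $-1<\zeta<1$ and $a>(1-|\zeta|)^{-2}$.
\end{remark}

\end{document}
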